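# A simple exact algorithm for the single facility location problem with polyhedral norms and disk-shaped demand regions

Claude

*Autonomous unpublished manuscript*

**Abstract** In the single facility location problem with disk-shaped demand regions, one looks for a point of $\mathbb R^d$ whose total distance to $n$ given balls of equal radius is smallest. Berger, Grigoriev and Winokurow solved it exactly, for every fixed polyhedral norm, in $n$ times polylogarithmic time. We give a short, self-contained proof of their result. It replaces their search over polyhedral cells by a recursion on affine subspaces and uses no linear programming. Given the $2m$ facets of the unit ball and $n\ge3$ regions, the algorithm performs $(2m)^{O(d)}\,n\log^d n$ arithmetic operations and comparisons. This implies their bounds both for $\ell_1$ and for general polyhedral norms.

**Keywords** Single facility location · Demand regions · Polyhedral norm · Binary search · Exact algorithm

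## 1 Introduction

When customers are grouped into regions and delivery inside a region is free, a facility pays only for reaching the nearest point of each region. We consider the case where distances are measured by a polyhedral norm on $\mathbb R^d$ and the $n$ regions are balls of radius $R\ge0$ in that norm. For $R=0$ this is the 1-median problem.

Berger et al. [2] gave an exact algorithm with running time

$$O\big((dn+d^{4.5}3^d)\log^{3^d}n\big) \tag{1}$$

for the $\ell_1$-norm, and

$$O\big((dn+d^{4.5}m^2)\log^{O(m^2)}n\big) \tag{2}$$

for a norm whose unit ball has $2m$ facets. They divide the space by families of parallel hyperplanes into cells on which the objective is linear. They then nest one binary search per family over blocks of cells, and solve a linear program in each cell they reach.

An older route is the multidimensional search of Megiddo [4]. Zemel [6] used it to solve multiple choice linear programs of fixed dimension in linear time. Their duals minimize sums of maxima of affine functions, and our objective has this form. For a fixed norm that route is asymptotically faster than both [2] and the present paper. However, it needs a recursive pairing of hyperplanes, a test for the side of a hyperplane on which the optimum lies, and a pruning step.

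In this paper we obtain (1) and (2) from a different and simpler algorithm. The point is that *there is no need to find a cell containing the optimum*. Some optimum lies on one of the dividing hyperplanes, so we can search each family separately for its best hyperplane and keep the best result. Every subproblem is then an unconstrained minimization over an affine subspace, and after $d$ steps that subspace is a point. Cells, blocks, infeasible subproblems and linear programs never arise, and none of the ingredients of Zemel's method listed above is needed. One argument covers all polyhedral norms, and for a fixed norm the exponent of $\log n$ drops to $d$.

The ingredients have a history. The use of a few families of parallel hyperplanes is taken from [2]. That such a grid contains an optimum is a classical principle of location theory; see Thisse et al. [5] and Durier and Michelot [3]. Recursion into a hyperplane is a basic step in [4]. Nested search on the partial minima of a convex function is also well known; Arya et al. [1, Lemma 15] use it along the coordinate axes for approximate minimization. Here it becomes exact because all grid directions are tried at every level. The proofs below rely on none of these papers.

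## 2 Problem definition

As in [2], the norm is given by vectors $h_1,\dots,h_m\in\mathbb R^d$, one for each pair of opposite facets of its unit ball:

$$\rho(x)=\max_{1\le r\le m}|h_r^Tx|.$$

These vectors span $\mathbb R^d$, so $d\le m$. For $\ell_\infty$ we have $m=d$. For $\ell_1$ the vectors $\pm h_r$ are the sign vectors, so $2m=2^d$.

Given $x_1,\dots,x_n\in\mathbb R^d$ and $R\ge0$, the task is to find $c\in\mathbb R^d$ minimizing

$$f(c)=\sum_{i=1}^n\max\{0,\ \rho(c-x_i)-R\}.$$

A *flat* is a nonempty affine subspace of $\mathbb R^d$. The function $f$ is convex and continuous, and it tends to infinity with $\rho(c)$. Hence its minimizers on any flat form a nonempty compact set.

Running time means the number of arithmetic operations and comparisons, and logarithms are binary. For $n\le2$ the mean of the points $x_i$ is optimal, since $f$ is convex and symmetric about it. We therefore assume $n\ge3$, so that $\log n>3/2$.

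## 3 The planar $\ell_1$ case

We first illustrate the idea in the plane. The proof in Sect. 4 does not depend on this section.

Write $x_i=(u_i,v_i)$. Under the $\ell_1$-norm, $f$ can bend only along the lines

$$c_1=u_i,\qquad c_2=v_i,\qquad c_1+c_2=u_i+v_i\pm R,\qquad c_1-c_2=u_i-v_i\pm R.$$

It must bend at the boundary of its set of minimizers, so one of these lines contains an optimum. As a line moves parallel to itself, the minimum of $f$ on it is a convex function of its position. Four independent binary searches, one per direction, therefore find the best line.

Minimizing $f$ on a line is the same problem one dimension lower. Some minimizer is a crossing with a line of one of the other three directions, and three independent binary searches find the best crossing. In total $f$ is evaluated at $O(\log^2n)$ points, which takes $O(n\log^2n)$ time.

## 4 Arbitrary dimension and polyhedral norms

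### 4.1 Notation

Let $k=2m+1$. List the vectors $\pm h_r$ as $g_1,\dots,g_{2m}$ and put $b_{ij}=-g_j^Tx_i-R$ for $j\le 2m$. With $g_k=0$ and $b_{ik}=0$ we have

$$f(c)=\sum_{i=1}^n\ \max_{1\le j\le k}\ (g_j^Tc+b_{ij}). \tag{3}$$

We call $g_j^Tc+b_{ij}$ the $j$th *piece* of summand $i$. To each pair $j<l$ we assign the *family* $(a,B)$, where

$$a=g_j-g_l,\qquad B=\{\,b_{il}-b_{ij}\mid 1\le i\le n\,\}.$$

Thus $a^Tc\in B$ whenever pieces $j$ and $l$ of some summand agree at $c$.

The family *cuts* a flat $L$ if $a^Tc$ is not constant on $L$. In that case, for every real $t$, the *slice*

$$L(a,t)=\{c\in L\mid a^Tc=t\}$$

is a flat of dimension $\dim L-1$.

### 4.2 Two observations

**Observation 1** *Let $L$ be a flat with $\dim L\ge1$. Some minimizer of $f$ on $L$ lies in a slice $L(a,t)$, where $(a,B)$ is a family that cuts $L$ and $t\in B$.*

*Proof* The minimizers on $L$ form a nonempty compact set, which therefore contains a point $c$ of its boundary relative to $L$. Suppose that $c$ lies in no such slice. If two pieces of a summand agree at $c$, then their family does not cut $L$, so they agree on all of $L$. Hence in each summand the pieces that are largest at $c$ coincide on $L$, while the other pieces remain smaller near $c$.

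It follows that $f$ is affine on a neighborhood of $c$ in $L$. An affine function with a local minimum is constant, so this whole neighborhood consists of minimizers. This contradicts the choice of $c$. $\square$

**Observation 2** *Let $(a,B)$ cut $L$, and let $\varphi(t)$ be the minimum of $f$ on $L(a,t)$. If $B$ is sorted, binary search finds a minimizer of $\varphi$ over $B$ with at most $2\lceil\log n\rceil$ evaluations of $\varphi$.*

*Proof* Let $c$ and $c'$ attain $\varphi(t)$ and $\varphi(t')$, and let $0\le\lambda\le1$. The point $\lambda c+(1-\lambda)c'$ lies in $L(a,\lambda t+(1-\lambda)t')$ and has value at most $\lambda\varphi(t)+(1-\lambda)\varphi(t')$. So $\varphi$ is convex.

Split the remaining elements of $B$ as evenly as possible into a lower half ending at $s$ and an upper half starting at $t>s$. If $\varphi(s)\le\varphi(t)$, convexity gives $\varphi(u)\ge\varphi(s)$ for all $u\ge t$, and we discard the upper half. Otherwise $\varphi(u)>\varphi(t)$ for all $u\le s$, and we discard the lower half. Since $|B|\le n$, one element remains after at most $\lceil\log n\rceil$ rounds. $\square$

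### 4.3 Recursive search over flats

> **Algorithm 1**
>
> Compute all families $(a,B)$, and sort each $B$, removing repetitions. Return $\mathrm{best}(\mathbb R^d)$.
>
> **Procedure** $\mathrm{best}(L)$
>
> 1. If $L$ is a single point $c$, return $c$ and the value $f(c)$.
> 2. For each family $(a,B)$ that cuts $L$, find $t^*\in B$ by the search of Observation 2, taking for $\varphi(t)$ the value returned by $\mathrm{best}(L(a,t))$. Record the result of $\mathrm{best}(L(a,t^*))$.
> 3. Return a recorded point of smallest value, together with that value.

**Proposition 1** *For a polyhedral norm given by $h_1,\dots,h_m$ and for $n\ge3$, Algorithm 1 returns a minimizer of $f$ in time*

$$O\big(mdn\,(18m^2\log n)^d\big)\ \le\ (2m)^{O(d)}\,n\log^dn,$$

*where the implied constants are absolute.*

*Proof* We show by induction on $\dim L$ that $\mathrm{best}(L)$ minimizes $f$ on $L$. This is clear for a point. Otherwise, by induction and Observation 2, Step 2 records a minimizer of $f$ on $\bigcup_{t\in B}L(a,t)$ for each family that cuts $L$. By Observation 1, one of these unions contains a minimizer on $L$.

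Each call makes at most

$$\binom k2\big(2\lceil\log n\rceil+1\big)\le 2k^2\log n=:q$$

recursive calls, and the recursion has depth $d$. So there are at most $q^d$ calls on points and at most $2q^{d-1}$ other calls.

A call on a point evaluates (3) in $O(kdn)$ time. For the other calls, store $L$ as a point $p$ and a basis $w_1,\dots,w_e$ of its direction space. A family cuts $L$ exactly when some $a^Tw_s$ is nonzero, say $a^Tw_1\neq0$. The slice $L(a,t)$ is then given by the point and basis

$$p+\frac{t-a^Tp}{a^Tw_1}\,w_1,\qquad w_s-\frac{a^Tw_s}{a^Tw_1}\,w_1\quad(2\le s\le e).$$

Each test and each slice costs $O(d^2)$, so such a call spends $O(qd^2)$ time outside its recursive calls.

Computing and sorting the families costs $O(kdn+k^2d+k^2n\log n)$. Since $d\le k$, the total is $O(kdn\,q^d)$. The stated bounds follow from $k\le3m$ and $d\le m$. $\square$

The two theorems of [2], with Algorithm 1 in place of the algorithm used there, now follow by substitution.

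**Theorem 1** *Under the $\ell_1$-norm on $\mathbb R^d$, the problem with $n\ge3$ regions is solved exactly and deterministically in $2^{O(d^2)}\,n\log^dn$ time. This is $O(n\log^{3^d}n)$ with an absolute constant, and hence within the bound (1).*

*Proof* Put $2m=2^d$ in Proposition 1. Since $\log n>3/2$, we have $2^{O(d^2)}=O\big((3/2)^{3^d-d}\big)=O(\log^{3^d-d}n)$. $\square$

**Theorem 2** *Under a polyhedral norm on $\mathbb R^d$ given by the $2m$ facets of its unit ball, the problem with $n\ge3$ regions is solved exactly and deterministically in $(2m)^{O(d)}\,n\log^dn$ time. This is at most $n\log^{O(m^2)}n$, and hence within the bound (2).*

*Proof* Apply Proposition 1. Since $d\le m$ and $\log n>3/2$, both $(2m)^{O(d)}\le 2^{O(m^2)}$ and $\log^d n$ are at most $\log^{O(m^2)}n$. $\square$

Theorem 2 also contains the bound $O\big((mn+m^{6.5})\log^{O(m^2)}n\big)$ of [2, Corollary 1]. Finally, the radius enters Sect. 4 only through the numbers $b_{ij}$, so it may depend on $i$.

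**Corollary 1** *Theorems 1 and 2 remain true when the $n\ge3$ regions have individual radii $R_1,\dots,R_n\ge0$.*

## References

1. Arya, S., da Fonseca, G.D., Mount, D.M.: Approximate convex intersection detection with applications to width and Minkowski sums. arXiv:1807.00484 (2018)
2. Berger, A., Grigoriev, A., Winokurow, A.: An efficient algorithm for the single facility location problem with polyhedral norms and disk-shaped demand regions. *Comput. Optim. Appl.* **68**, 661–669 (2017)
3. Durier, R., Michelot, C.: Geometrical properties of the Fermat–Weber problem. *Eur. J. Oper. Res.* **20**(3), 332–343 (1985)
4. Megiddo, N.: Linear programming in linear time when the dimension is fixed. *J. ACM* **31**(1), 114–127 (1984)
5. Thisse, J.-F., Ward, J.E., Wendell, R.E.: Some properties of location problems with block and round norms. *Oper. Res.* **32**(6), 1309–1327 (1984)
6. Zemel, E.: An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Inf. Process. Lett.* **18**(3), 123–128 (1984)
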